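# Sparsification of connection Laplacians with cycle popping: a factor two and free actions on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** CyclePopping samples spanning forests of a connection graph with a loop-erased random walk, which keeps each cycle with a probability depending on its holonomy. Its output is known to sparsify the magnetic Laplacian when all cycles are weakly inconsistent, since it is then determinantal. We ask for which structure groups and which acceptance rules the output sparsifies, whether or not it is determinantal. For an arbitrary U(1)-connection, capping the acceptance probability at one changes every edge inclusion probability by a factor of at most two, and this constant is optimal. As a consequence, $O(\epsilon^{-2}\log n)$ forests give a $(1\pm\epsilon)$ sparsifier of an $n$-node graph, without importance sampling. For a closed group $\Gamma\subseteq\mathrm U(d)$, we characterize the rules that sparsify every $\Gamma$-connection graph. Such a rule exists if and only if $\Gamma$ acts freely on the unit sphere. For every other irreducible group, including SO(3), there are unweighted graphs on which all rules need $\Omega(\sqrt n)$ forests.

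## 1 Introduction

Take a connected graph $(\mathcal V,\mathcal E)$ with $n$ nodes, $m$ edges and weights $w_e>0$, and a closed group $\Gamma\subseteq \mathrm U(d)$. A *$\Gamma$-connection* gives each oriented edge $e=uv$ a matrix $\phi_e\in\Gamma$, which is inverted when the edge is reversed. The *connection Laplacian* acts on functions $f:\mathcal V\to\mathbb C^d$ and reads

$$
\Delta=\sum_{e\in\mathcal E}w_eB_e^*B_e,\qquad B_ef=f(u)-\phi_ef(v).
$$

For $\Gamma=\mathrm U(1)$, this is the magnetic Laplacian. Fix $q\ge0$ and put $L=\Delta+qI$. An *$\epsilon$-sparsifier* is a matrix $\widetilde\Delta=\sum_e\widetilde w_eB_e^*B_e$, with weights $\widetilde w_e\geq 0$, such that

$$
(1-\epsilon)L\preceq\widetilde\Delta+qI\preceq(1+\epsilon)L .
$$

The aim is to have few nonzero weights.

Fanuel and Bardenet [2022] sparsify the magnetic Laplacian with determinantal multi-type spanning forests (MTSFs). They draw these with CyclePopping, which keeps a cycle of holonomy $\mathrm e^{\mathrm i\theta}$ with probability $1-\cos\theta$. This requires $\cos\theta\ge0$ for all cycles, a condition called *weak inconsistency*. For other connections, they cap the probability at one and correct the resulting law with importance weights, for which they give an asymptotic guarantee.

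In this paper, we study the sampler without this correction. The algorithm makes sense for any group and any acceptance rule, although few rules come from a determinant. This raises a question: *for which groups and which rules does the output of CyclePopping sparsify?*

### 1.1 Outline of the paper and contributions

Section 2 covers related work and Section 3 describes the sampler. The guarantees are stated in Section 4, and the comparison behind them is proved in Section 5. Section 6 gives the converse results. Auxiliary proofs are deferred to Appendix A.

**Capping costs a factor two.** Let $p(e)$ be the probability that the capped sampler outputs the edge $e$, and let $\ell(e)$ be the magnetic leverage score of $e$. Let $T$ be the number of steps of the sampler, and $\tau$ the trace of the inverse normalized Laplacian. For every U(1)-connection, Theorem 1 gives

$$
\tfrac12\,\ell(e)\le p(e)\le 2\,\ell(e),\qquad \tau\le\mathbb E[T]\le2\tau .
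$$

All four constants are optimal.

**Importance sampling is not needed.** A batch of $O(\epsilon^{-2}\log n)$ capped forests gives an $\epsilon$-sparsifier when edges are weighted by $1/p(e)$; see Theorem 2. With the weights $1/\ell(e)$, it gives a preconditioned condition number of at most $4+O(\epsilon)$. In contrast, self-normalized importance sampling can require exponentially many forests to reach a fixed accuracy; see Proposition 1.

**A classification of groups and rules.** A rule $\alpha$ sparsifies all $\Gamma$-connection graphs if and only if $\alpha(h)$ is comparable to $\|x-hx\|^2$, uniformly over $h\in\Gamma$ and unit vectors $x$; see Theorem 3. Such a rule exists precisely when $\Gamma$ acts freely on the unit sphere. The finite groups with this property are fundamental groups of spherical space forms. For an irreducible group that does not act freely, even a rule chosen with knowledge of the graph can need $\Omega(\sqrt n)$ forests; see Theorem 4.

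### 1.2 Limitations

First, our sparsifiers use edge scores, as do those of Fanuel and Bardenet [2022]. Leverage scores only give a constant-factor approximation here. Arbitrary accuracy requires the probabilities $p(e)$, which can be estimated at an extra cost (Remark 1). Second, the numerical constants in the batch size are not optimized, and in higher rank they depend on the group. Third, the converse results concern rules that depend only on the holonomy of a cycle. Finally, we report no numerical experiments.

### 1.3 Notations

We write $\operatorname{Re}A=(A+A^*)/2$, $\|A\|$ for the operator norm, $\preceq$ for the Loewner order, and $a\wedge b=\min\{a,b\}$. A matrix is *scalar* if it is a multiple of $I$. The $d\times d$ blocks of a matrix $A$ are denoted by $A(u,v)$.

Loops and parallel edges are allowed. Each edge, even a loop, has two orientations $e$ and $\bar e$. The holonomy of a walk $\gamma=(e_0,\dots,e_l)$ is $\mathrm{hol}(\gamma)=\phi_{e_0}\cdots\phi_{e_l}$.

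## 2 Related work

Spielman and Srivastava [2011] sparsify the combinatorial Laplacian by sampling edges independently according to leverage scores. Kyng and Song [2018] show that $O(\epsilon^{-2}\log^2n)$ random spanning trees suffice, and Kaufman, Kyng and Soldà [2022] remove one logarithm. Fanuel and Bardenet [2022] extend this to determinantal MTSFs, and theirs is the closest work to ours.

Connection Laplacians of any rank can be sparsified by linear algebraic methods [de Carli Silva, Harvey and Sato, 2016; Kyng et al., 2016]. Our converse results therefore concern the sampler, and not the existence of sparsifiers.

The determinantal forest measures for U(1) and SU(2) come from Forman [1993] and Kenyon [2011]. CyclePopping is the extension by Kassel and Kenyon [2017] of the algorithm of Wilson [1996]. Non-determinantal cycle weights are studied by Guo and Jerrum [2021] and Constantin [2023].

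Fanuel and Bardenet [2024] obtain the law of the running time for general cycle weights in terms of a loop measure. They show that $\mathbb E[T]=\tau$ under weak inconsistency. Jaquard et al. [2024] bound $\mathbb E[T]$ by the analogous trace for the combinatorial Laplacian, which diverges as $q\to0$. We know of no earlier comparison between the marginals of the capped measure and leverage scores, nor of a classification of groups for this problem.

We borrow several techniques. The decomposition of a walk along its loop erasure is classical; see Marchal [2000] and, for CyclePopping, Fanuel and Bardenet [2024]. Our concentration lemma reveals edges in random order and bounds their conditional probabilities, following Kyng and Song [2018]. It also uses the intrinsic dimension argument of Tropp [2015] and the theorem of Stahl [2013], which Tropp [2025] has already applied to matrix concentration.

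## 3 CyclePopping with a general acceptance rule

**Assumption 1.** The matrix $L=\Delta+qI$ is nonsingular, and $\Delta\neq0$.

### 3.1 Leverage scores and random forests

Add a root $r$, at which all functions vanish. If $q>0$, join it to every node by a *root edge* of weight $q$. Then $L=\sum_ew_eB_e^*B_e$, where the sum includes root edges. Let $\deg(u)$ be the total weight of the oriented edges leaving $u$. Define

$$
\ell(e)=\frac{w_e}{d}\operatorname{Tr}\big(B_eL^{-1}B_e^*\big),\qquad
\tau=\frac1d\sum_{u\in\mathcal V}\deg(u)\operatorname{Tr}L^{-1}(u,u).
$$

A *rule* is a function $\alpha:\Gamma\to[0,1]$ that vanishes at $I$ and is invariant under conjugation and inversion. For a cycle $c$, we write $\alpha(c)=\alpha(\mathrm{hol}(c))$. The *capped rule* is

$$
\alpha_0\wedge1,\qquad\text{where }\ \alpha_0(h)=1-\tfrac1d\operatorname{Tr}\operatorname{Re}h\in[0,2].
$$

CyclePopping grows a subgraph, starting from $\{r\}$. From a node not yet covered, it runs the walk that leaves $u$ along $e$ with probability $w_e/\deg(u)$. When the path closes a cycle $c$, the cycle is kept with probability $\alpha(c)$ and erased otherwise. Once the path keeps a cycle or reaches the current subgraph, it is added to the subgraph. This is repeated until all nodes are covered. We denote the total number of steps by $T$.

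The output is a *successor map* $\sigma$, which selects an oriented edge leaving each node of $\mathcal V$. By Kassel and Kenyon [2017, Theorem 1 and Remark 2], whose proof also applies to loops and parallel edges,

$$
\Pr(\sigma)=\frac1Z\prod_{u\in\mathcal V}w_{\sigma(u)}\prod_{\text{cycles }c\text{ of }\sigma}\alpha(c), \tag{1}
$$

provided that the normalizing constant $Z$ is positive.

A backtrack $(e,\bar e)$ has weight zero, so $\sigma$ uses $n$ distinct edges. They form the MTSF $\mathcal F$, which consists of a tree containing $r$ and of components with exactly one cycle. The weight of $\mathcal F$ is $\prod_{e\in \mathcal F}w_e\prod_c2\alpha(c)$. We set $p(e)=\Pr(e\in\mathcal F)$.

### 3.2 Calibrated rules and free actions

**Definition 1.** A rule is *calibrated* if there is $C>0$ such that

$$
C^{-1}\alpha(h)I\preceq I-\operatorname{Re}h\preceq C\alpha(h)I\quad\text{for all }h\in\Gamma .
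$$

The group $\Gamma$ *acts freely* if no $h\ne I$ in $\Gamma$ fixes a unit vector.

**Lemma 1.** A calibrated rule exists if and only if $\Gamma$ acts freely. In that case, the capped rule is calibrated. Moreover, either $\Gamma$ is finite or $\operatorname{Re}h$ is scalar for all $h\in\Gamma$.

The proof is in Appendix A.1. The infinite groups acting freely are isomorphic to U(1), its normalizer in SU(2), or SU(2) [Bredon, 1972, Section III.8]. The finite ones are classified in Wolf [2011]. We do not use these lists. A simple example with non-scalar real parts is generated by $\operatorname{diag}(\zeta,\zeta^2)$, where $\zeta=\mathrm e^{2\pi\mathrm i/5}$.

## 4 Statistical guarantees of sparsification

### 4.1 Inclusion probabilities and running time

**Theorem 1 (Comparison with leverage scores).** Let $\alpha$ be calibrated. There are constants $0<a\le1\le b$, depending only on $\Gamma$ and $\alpha$, such that the following holds with $\rho=b/a$. On every $\Gamma$-connection graph satisfying Assumption 1, we have $Z>0$ and:

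1. $\rho^{-1}\ell(e)\le p(e)\le\rho\,\ell(e)$ for every edge $e$;
2. $\Pr(e\in\mathcal F\mid\mathcal A\subseteq\mathcal F)\le\rho\,\ell(e)$ whenever $e\notin\mathcal A$ and $\Pr(\mathcal A\subseteq\mathcal F)>0$;
3. $\tau/b\le\mathbb E[T]\le\tau/a$.

Root edges are allowed in items 1 and 2. For the capped rule on U(1) or SU(2), one can take $a=1/2$ and $b=1$.

The proof occupies Section 5.

**Example 1 (Optimality).** Take one node, $q=0$, and the capped rule. Attach a loop $e_1$ with phase $-1$ and weight $w$, and a loop $e_2$ with phase $\mathrm i$ and weight $1$. Then $Z=2w+2$ and $L=4w+2$, so that

$$
\frac{p(e_1)}{\ell(e_1)}=\frac{2w+1}{2w+2},\qquad\frac{p(e_2)}{\ell(e_2)}=\frac{\mathbb E[T]}{\tau}=\frac{2w+1}{w+1}.
$$

The limits $w\to0$ and $w\to\infty$ show that the four constants in items 1 and 3 are optimal.

### 4.2 Sparsification from a batch of forests

Let $\mathcal F_1,\dots,\mathcal F_t$ be independent outputs of CyclePopping. For $s=p$ or $s=\ell$, define

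$$
\widetilde\Delta^{(s)}_t=\frac1t\sum_{i=1}^t\widetilde\Delta^{(s)}(\mathcal F_i),\qquad
\widetilde\Delta^{(s)}(\mathcal F)=\sum_{e\in\mathcal F\cap\mathcal E}\frac{w_e}{s(e)}B_e^*B_e .
$$

Put $\kappa=\|\Delta L^{-1}\|\le1$ and $d_{\rm eff}=\operatorname{Tr}(\Delta L^{-1})\le\kappa nd$.

**Theorem 2 (Sparsification without a determinant).** In the setting of Theorem 1, let $R=d\rho^2$ and $\epsilon,\delta\in(0,1)$. Suppose that

$$
t\ge\Big(\frac{84R^2\kappa}{\epsilon^2}+\frac{4R}\epsilon\Big)\log\frac{3d_{\rm eff}}{\kappa\delta}.
$$

Then each of the following holds with probability at least $1-\delta$:

$$
(1-\epsilon)L\preceq\widetilde\Delta_t^{(p)}+qI\preceq(1+\epsilon)L,
$$

$$
(\rho^{-1}-\epsilon)L\preceq\widetilde\Delta_t^{(\ell)}+qI\preceq(\rho+\epsilon)L .
$$

In particular, this applies to the capped rule on every U(1)-connection graph, with $\rho=2$ and $R=4$.

Concentration bounds for negatively dependent edges do not apply here, as the next example shows.

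**Example 2 (Positive correlation).** Join two nodes by four unit edges $e_j$ with phases $\mathrm e^{\mathrm ij\pi/4}$, $0\le j\le3$. Take $q=0$ and the capped rule, and put $y=1-1/\sqrt2$. Then

$$
\frac{\Pr(e_0,e_2\in\mathcal F)}{p(e_0)p(e_2)}=\frac{3+3y}{(2+y)(1+2y)}>1 .
$$

We use the following lemma instead, proved in Appendix A.2.

**Lemma 2.** Let $\mathcal F$ be a random $n$-element subset of a finite set. Suppose that $\Pr(e\in\mathcal F\mid\mathcal A\subseteq\mathcal F)\le\lambda_e$ whenever $e\notin\mathcal A$ and $\Pr(\mathcal A\subseteq\mathcal F)>0$. Let $0\preceq Y_e\preceq I$ and $\sum_e\lambda_eY_e\preceq M\preceq I$, with $\kappa=\|M\|>0$. Let $X_1,\dots,X_t$ be independent copies of $X=\sum_{e\in\mathcal F}Y_e$. If $\varepsilon>0$, $\delta\in(0,1)$ and

$$
t\ge\Big(\frac{84\kappa}{\varepsilon^2}+\frac4\varepsilon\Big)\log\frac{3\operatorname{Tr}M}{\kappa\delta},
$$

then $\|\frac1t\sum_iX_i-\mathbb EX\|\le\varepsilon$ with probability at least $1-\delta$.

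*Proof of Theorem 2.* Edges with $\ell(e)=0$ have $B_e=0$ and are never sampled, so we discard them. Set $Y_e=0$ on root edges, and

$$
Y_e=\frac{w_e}{R\,s(e)}L^{-1/2}B_e^*B_eL^{-1/2}\quad\text{for }e\in\mathcal E.
$$

For both choices of $s$, item 1 of Theorem 1 gives $\ell\le\rho s$. Hence $\|Y_e\|\le\operatorname{Tr}Y_e\le d\rho/R\le1$.

Item 2 allows the choice $\lambda_e=\rho\ell(e)\le Rs(e)$. We may therefore take $M=L^{-1/2}\Delta L^{-1/2}$. Lemma 2 with $\varepsilon=\epsilon/R$ gives, with probability at least $1-\delta$,

$$
-\epsilon L\preceq\widetilde\Delta^{(s)}_t-\mathbb E\widetilde\Delta_t^{(s)}\preceq\epsilon L .
$$

The expectation equals $\Delta$ for $s=p$. For $s=\ell$, it lies between $\rho^{-1}\Delta$ and $\rho\Delta$, by item 1. ∎

**Remark 1 (Estimating the weights).** In a loopless graph, an edge $e=uv$ has $\ell(e)\ge w_e/\deg(u)$, as one sees by using functions supported on $u$ in (9) below. Let $\Lambda=\max_{e=uv\in\mathcal E}\deg(u)/w_e$, so that $p(e)\ge1/(\rho\Lambda)$. By the scalar Chernoff bound, the edge frequencies in $O(\rho\Lambda\epsilon^{-2}\log(2m/\delta))$ forests estimate all $p(e)$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$. Substituting them for $p$ gives an $O(\epsilon)$-sparsifier without solving any linear system.

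### 4.3 Comparison with self-normalized importance sampling

The importance sampling estimator of Fanuel and Bardenet [2022] is a convex combination of the matrices $\widetilde\Delta^{(\ell)}(\mathcal F_i)$. It is consistent, but no estimator of this form has the first guarantee of Theorem 2.

**Proposition 1.** For every $n$ divisible by $3$, there is a simple connected U(1)-connection graph on $n$ nodes with the following property for $q=1$ and the capped rule. The probability that some convex combination of $\widetilde\Delta^{(\ell)}(\mathcal F_1),\dots,\widetilde\Delta^{(\ell)}(\mathcal F_t)$ is a $\frac1{45}$-sparsifier is at most $2t\,\mathrm e^{-n/4000}$.

The proof is in Appendix A.3.

## 5 Comparing inclusion probabilities with leverage scores

### 5.1 Proof outline

Changing all cycle weights by a bounded factor can change the weight of a forest by an exponential factor. We therefore avoid comparing whole forests.

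Sections 5.2 and 5.3 express $p(e)$ and $\ell(e)$ through single excursions of the walk. The first expression involves the probability $k$ that an excursion is stopped. The second involves its mean holonomy defect $K$. Section 5.4 compares $k$ with $K$, and Section 5.5 concludes.

Until the last step, we work with an arbitrary *connected* weighted connection graph on $\mathcal V\cup\{r\}$. This class contains the case $q>0$ and is closed under contraction.

### 5.2 Forests and excursions

In this subsection, the cycle weight $\beta$ is like a rule, except that it takes values in $[0,2]$. We display $\beta$ as a superscript when needed.

For $S\subseteq\mathcal V$, let $Z_S$ be the total weight, as in (1), of the successor maps defined on $\mathcal V\setminus S$. The nodes of $S$ thus act as roots, and $Z_S>0$ by connectivity. For $u\notin S$ and an edge $e$ leaving $u$, define

$$
g_S(u)=\frac{Z_{S\cup\{u\}}}{Z_S},\qquad
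k_S(e)=\frac{\text{total weight of the maps on }\mathcal V\setminus S\text{ with }\sigma(u)=e}{w_e\,Z_{S\cup\{u\}}}.
$$

We omit $S$ when it is empty. Directly from these definitions,

$$
\frac1{g_S(u)}=\sum_{e\text{ leaving }u}w_ek_S(e), \tag{2}
$$

and, for $e=uv$,

$$
p(e)=w_e\big(k(e)g(u)+k(\bar e)g(v)\big). \tag{3}
$$

The second term is absent if $v=r$.

Let $\mathcal C_S(e)$ be the set of oriented cycles $c=(e_0,\dots,e_l)$ in $\mathcal V\setminus S$ with $e_0=e$, including loops and backtracks. For such a cycle, let $x_j$ be the starting node of $e_j$, and let $S_j=S\cup\{x_0,\dots,x_{j-1}\}$.

Draw a map on $\mathcal V\setminus(S\cup\{u\})$ proportionally to its weight, and then set $\sigma(u)=e$. This closes the cycle $c$ with probability

$$
\frac{Z_{S\cup\{x_0,\dots,x_l\}}}{Z_{S\cup\{u\}}}\prod_{j=1}^lw_{e_j}=\prod_{j=1}^lw_{e_j}g_{S_j}(x_j).
$$

The weight of the map is multiplied by $w_e\beta(c)$ in that case, and by $w_e$ if no cycle is closed. Hence

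$$
1-k_S(e)=\sum_{c\in\mathcal C_S(e)}(1-\beta(c))\prod_{j=1}^lw_{e_j}g_{S_j}(x_j). \tag{4}
$$

Each $S_j$ strictly contains $S$. Thus (2) and (4) determine $k$ and $g$ by downward induction on $S$.

An *excursion* $\gamma$ starts from $u$ along $e$, and follows the walk until it reaches $S\cup\{u,r\}$. Let $\mathcal R$ be the event that it ends at $u$. On this event, chronological loop erasure decomposes $\gamma$ into cycles, and we write $\prod_{c\in\gamma}$ for a product over them.

**Lemma 3.** We have $1-k_S(e)=\mathbb E\big[1_{\mathcal R}\prod_{c\in\gamma}(1-\beta(c))\big]$.

*Proof.* We use downward induction on $S$. The returning excursions whose last erased cycle is $c=(e_0,\dots,e_l)$ are exactly the walks

$$
\gamma=e_0\,\omega_1\,e_1\cdots\omega_l\,e_l, \tag{5}
$$

where $\omega_j$ is a closed walk at $x_j$ that avoids $S_j\cup\{r\}$. This representation is unique. The cycles erased from $\gamma$ are those erased from the $\omega_j$, followed by $c$.

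Weight a walk by its probability times $\prod(1-\beta)$ over its erased cycles. By the induction hypothesis and (2), the returning excursions from $x_j$ that avoid $S_j$ have total weight

$$
1-\frac1{\deg(x_j)\,g_{S_j}(x_j)}.
$$

Each $\omega_j$ is a concatenation of such excursions, so the sum over $\omega_j$ is a geometric series with value $\deg(x_j)g_{S_j}(x_j)$. It converges absolutely, because $|1-\beta|\le1$ and the return probability is less than one.

Multiplying by the transition probabilities $w_{e_j}/\deg(x_j)$ and by $1-\beta(c)$, and summing over $c$, gives the right-hand side of (4). ∎

### 5.3 Leverage scores and excursions

Let $L_S$ be the principal submatrix of $L$ indexed by $\mathcal V\setminus S$. Define the $d\times d$ matrices

$$
G_S(u)=L_S^{-1}(u,u),\qquad K_S(e)=I-\mathbb E\big[1_{\mathcal R}\,\mathrm{hol}(\gamma)\big].
$$

Put $H(y)=L_S^{-1}(y,u)G_S(u)^{-1}$, extended by zero on $S\cup\{r\}$. Then $H(u)=I$, and $L_SH$ vanishes away from $u$.

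Let $y_j$ be the position of the excursion after $j$ steps, and $U_j$ the holonomy of these steps, both frozen when the excursion ends. The equation for $H$ shows that

$$
\big(U_jH(y_j)\big)_{j\ge1}\ \text{ is a bounded martingale with limit }\ 1_{\mathcal R}\,\mathrm{hol}(\gamma). \tag{6}
$$

In particular, $K_S(e)=I-\phi_eH(v)$ for $e=uv$. Evaluating $L_SH$ at $u$, and using that $G_S(u)$ is Hermitian, we obtain

$$
G_S(u)^{-1}=\sum_{e\text{ leaving }u}w_eK_S(e)=\sum_{e\text{ leaving }u}w_e\operatorname{Re}K_S(e). \tag{7}
$$

For $S=\emptyset$, we also have $K(e)G(u)=G(u)-\phi_eL^{-1}(v,u)$. Expanding $B_eL^{-1}B_e^*$ therefore gives

$$
B_eL^{-1}B_e^*=K(e)G(u)+\phi_eK(\bar e)G(v)\phi_e^* .
$$

Taking the real part of the trace yields the counterpart of (3),

$$
\ell(e)=\frac{w_e}d\Big(\operatorname{Tr}\big[\operatorname{Re}K(e)\,G(u)\big]+\operatorname{Tr}\big[\operatorname{Re}K(\bar e)\,G(v)\big]\Big). \tag{8}
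$$

Again, the second term is absent if $v=r$.

### 5.4 The comparison for one excursion

**Lemma 4.** Let the cycle weights $\alpha$ and $\beta$ take values in $[0,1]$ and $[0,2]$, respectively.

1. If $\alpha\le\beta$, then $k_S^\alpha\le k_S^\beta$.
2. If $\beta\le C\alpha$ for some $C\ge1$, then $k_S^\beta\le Ck_S^\alpha$.

The first claim does not hold excursion by excursion, because two negative factors $1-\beta(c)$ have a positive product. We prove it with the recursion (4).

*Proof.* For the first claim, use downward induction on $S$. The induction hypothesis and (2) give $0<g^\beta_{S_j}\le g^\alpha_{S_j}$. Since $1-\beta(c)\le1-\alpha(c)$ and $1-\alpha(c)\ge0$,

$$
(1-\beta(c))\prod_jg^\beta_{S_j}(x_j)\le(1-\alpha(c))\prod_jg^\beta_{S_j}(x_j)\le(1-\alpha(c))\prod_jg^\alpha_{S_j}(x_j).
$$

Substituting in (4) proves the claim.

For the second claim, consider a finite list of cycles, and put

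$$
P=1-\prod_c(1-\beta(c))\in[0,2],\qquad Q=1-\prod_c(1-\alpha(c))\in[0,1].
$$

In Lemma 3, a non-returning excursion contributes $1$ to both $k^\alpha$ and $k^\beta$. It thus suffices to prove $P\le CQ$, which we do by induction on the length of the list. The empty list has $P=Q=0$. Appending a cycle $c$ gives

$$
P'=P+\beta(c)(1-P),\qquad Q'=Q+\alpha(c)(1-Q).
$$

If $P\ge1$, then $P'\le P\le CQ\le CQ'$. Otherwise,

$$
P'\le P+\alpha(c)(C-CP)\le(1-\alpha(c))P+C\alpha(c)\le CQ'. \qquad∎
$$

**Proposition 2.** Let $\alpha$ be calibrated. There are $0<a\le1\le b$, depending only on $\Gamma$ and $\alpha$, such that

$$
b^{-1}k^\alpha_S(e)\,I\preceq\operatorname{Re}K_S(e)\preceq a^{-1}k^\alpha_S(e)\,I .
$$

If $\operatorname{Re}h$ is scalar for all $h\in\Gamma$, then any $0<a\le1\le b$ with $a\alpha_0\le\alpha\le b\alpha_0$ can be used.

*Proof.* By Lemma 1, there are two cases.

*Case 1: all real parts are scalar.* Then $\operatorname{Re}K_S(e)$ is scalar, and so is $G_S(u)$ by (7). We identify both with numbers.

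Apply the decomposition (5), now weighting walks by their probability times their holonomy. By (7), the returning excursions from $x_j$ have total weight $I-G_{S_j}(x_j)^{-1}/\deg(x_j)$. The sum over $\omega_j$ is therefore the scalar $\deg(x_j)G_{S_j}(x_j)$. Hence

$$
I-K_S(e)=\sum_{c\in\mathcal C_S(e)}\mathrm{hol}(c)\prod_{j=1}^lw_{e_j}G_{S_j}(x_j).
$$

Taking real parts, we see that $(\operatorname{Re}K,G)$ satisfies (2) and (4) with $\beta=\alpha_0$. Thus $\operatorname{Re}K_S=k_S^{\alpha_0}$.

Now $\alpha_0\le a^{-1}\alpha$ and $\alpha\le b(\alpha_0\wedge1)$, so Lemma 4 gives

$$
k_S^{\alpha_0}\le a^{-1}k_S^\alpha,\qquad k_S^\alpha\le b\,k_S^{\alpha_0\wedge1}\le b\,k_S^{\alpha_0}.
$$

*Case 2: $\Gamma$ is finite and nontrivial.* Put

$$
\alpha_{\min}=\min_{h\ne I}\alpha(h)>0,\qquad\mu=\min_{h\ne I}\lambda_{\min}(I-\operatorname{Re}h)\in(0,2].
$$

Let $\mathcal B$ be the event that the excursion does not return, or erases a cycle of nontrivial holonomy. By Lemma 3, $\Pr(\mathcal B)$ is the value of $k_S(e)$ for the rule $1_{h\ne I}$. Lemma 4 then gives

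$$
\alpha_{\min}\Pr(\mathcal B)\le k_S^\alpha(e)\le\Pr(\mathcal B).
$$

Outside $\mathcal B$, the excursion returns with holonomy $I$. Hence $\|K_S(e)\|\le2\Pr(\mathcal B)$, which proves the upper bound with $a=\alpha_{\min}/2$.

For the lower bound, fix a unit vector $x$ and set

$$
z_j=U_jH(y_j)x,\qquad D_j=1-\operatorname{Re}(x^*z_j).
$$

Note that $z_0=x$. By (6), we have $\|z_j\|\le1$, so $D_j\ge\frac12\|x-z_j\|^2$. Moreover, $(D_j)_{j\ge1}$ is a nonnegative martingale that starts at $D_1=x^*\operatorname{Re}K_S(e)\,x$.

We claim that $\sup_{j\ge1}D_j\ge\mu/4$ on $\mathcal B$. If the excursion does not return, the martingale ends at $1$, and the claim holds.

Otherwise, consider the first erased cycle $c$ with nontrivial holonomy. Let $i$ be the time just before its first edge is traversed, and $j$ the time at which it closes. Then $y_i=y_j$. All cycles erased earlier have trivial holonomy, so $U_i^{-1}U_j=\mathrm{hol}(c)$. It follows that $z_j=hz_i$, where $h=U_jU_i^{-1}\in\Gamma\setminus\{I\}$. Therefore

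$$
\sqrt{2\mu}\le\|hx-x\|\le\|x-z_i\|+\|z_j-x\|.
$$

One of the two terms is at least $\sqrt{\mu/2}$, and its time index is not zero. This proves the claim.

The maximal inequality for nonnegative martingales now gives $\Pr(\mathcal B)\le4D_1/\mu$. The lower bound follows with $b=4/\mu$. ∎

### 5.5 Proof of Theorem 1

Take $a$ and $b$ from Proposition 2. Since $\alpha_0/2\le\alpha_0\wedge1\le\alpha_0$, the values $a=1/2$ and $b=1$ are valid for the capped rule on U(1) or SU(2).

**Inclusion probabilities.** Proposition 2, (2) and (7) give

$$
a\,g(u)I\preceq G(u)\preceq b\,g(u)I.
$$

Thus $\frac1d\operatorname{Tr}[\operatorname{Re}K(e)\,G(u)]$ lies between $\rho^{-1}k(e)g(u)$ and $\rho\,k(e)g(u)$. Comparing (3) with (8) proves item 1.

**Conditioning.** Let $e'=uv$ be an edge with $p(e')>0$. We show that the law of $\mathcal F\setminus\{e'\}$, given $e'\in\mathcal F$, is the forest law of a smaller graph.

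Suppose first that $u\ne v$. Change basis at one endpoint, by an element of $\Gamma$, so that $\phi_{e'}=I$. This conjugates holonomies, and it changes neither the forest law nor the leverage scores. Then contract $e'$; if one endpoint is $r$, the merged node is the new root. Forests containing $e'$ correspond bijectively to forests of the contracted graph, with the same cycle holonomies.

Suppose next that $e'$ is a loop. Delete it and identify $u$ with $r$. This again gives a bijection, under which all weights are divided by $2w_{e'}\alpha(e')$.

In both cases, edges that become loops at $r$ have conditional probability zero and are discarded. The new quadratic form is the restriction of $f^*Lf$ to a subspace, namely $\{f(u)=f(v)\}$ or $\{f(u)=0\}$. For every $x\in\mathbb C^d$,

$$
x^*B_eL^{-1}B_e^*x=\sup_{f\ne0}\frac{|x^*B_ef|^2}{f^*Lf}, \tag{9}
$$

so leverage scores do not increase. Performing this operation for each edge of $\mathcal A$, and applying item 1 to the final graph, proves item 2.

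**Running time.** At each node $u$, add an extra root edge of weight $\xi\deg(u)$, with $\xi>0$. The normalizing constant becomes

$$
Z(\xi)=Z+\xi\sum_u\deg(u)Z_{\{u\}}+O(\xi^2).
$$

Each step of the modified algorithm uses an extra edge with probability $\xi/(1+\xi)$, and otherwise follows the original kernel. A step to the root is never erased. Computing in two ways the probability that the output has no extra edge, we find

$$
\mathbb E\big[(1+\xi)^{-T}\big]=Z/Z(\xi).
$$

Differentiating at $\xi=0^+$, by monotone convergence, gives $\mathbb E[T]=\sum_u\deg(u)g(u)$. Item 3 follows from the comparison of $g$ with $G$.

**The case $q=0$.** For $q>0$, we have

$$
Z=\frac{Z_{\{u\}}}{g(u)}\ge \frac{a\,Z_{\{u\}}}{\|G(u)\|}.
$$

The right-hand side has a positive limit as $q\to0$, because the graph is connected and $\Delta$ is nonsingular. Hence $Z>0$ at $q=0$, and the formula for $\mathbb E[T]$ holds there by the same argument. All quantities in items 1–3 are then continuous at $q=0$, and the inequalities pass to the limit. ∎

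## 6 Which groups and rules sparsify

Call an edge *indispensable* if it has positive weight in every $\frac12$-sparsifier. To show that a rule fails, we exhibit an indispensable edge that is rarely sampled. No reweighting of the sampled edges can make up for its absence.

### 6.1 Calibration is necessary

**Theorem 3 (Classification).** Let $\Gamma\subseteq\mathrm U(d)$ be closed, and let $\alpha$ be a rule. The following are equivalent.

1. The rule $\alpha$ is calibrated.
2. There is $C$ such that, for all $\Gamma$-connection graphs, all $q>0$ and all $\epsilon,\delta\in(0,1)$, the matrix $\widetilde\Delta_t^{(p)}$ is an $\epsilon$-sparsifier with probability at least $1-\delta$ whenever $t\ge C\epsilon^{-2}\log(3nd/\delta)$.
3. There is $t$ such that, for all simple $\Gamma$-connection graphs with at most six nodes and all $q>0$, the union of $t$ forests supports a $\frac12$-sparsifier with probability at least $\frac12$.

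A rule with these properties exists if and only if $\Gamma$ acts freely, and the capped rule then has them.

*Proof.* Item 1 implies item 2 by Theorem 2, and item 2 clearly implies item 3. The final assertion follows from the equivalence and Lemma 1.

Assume item 3. By a union bound, every indispensable edge of such a graph satisfies

$$
p(e)\ge\frac1{2t}. \tag{10}
$$

Fix $h\ne I$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $I-\operatorname{Re}h$, with unit eigenvectors $x_\pm$. Note that $\lambda_+>0$. We first apply (10) to two graphs with loops, and justify this afterwards.

*One node.* Take a loop with unit weight and holonomy $h$, and let $q=\lambda_+$. The quadratic form at $x_+$ equals $3q$ with the loop and $q$ without it. The loop is therefore indispensable. Its inclusion probability is $2\alpha(h)/(2\alpha(h)+q)$, so (10) gives

$$
\lambda_+\le4t\,\alpha(h).
$$

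*Two nodes.* Put such a loop at each of two nodes. Join the nodes by a bridge with $\phi=I$ and weight $w=2(2\lambda_-+q)$. The quadratic form equals $w$ at $(x_-,x_-)$ and $5w$ at $(x_-,-x_-)$. Without the bridge, these two values coincide, whatever the other weights. The bridge is therefore indispensable.

With $y=2\alpha(h)+q$, we have $Z=y^2+2wy$, and the bridge has probability $2w/(y+2w)$. Thus (10) gives $\alpha(h)\le2tw$. Letting $q\to0$, we obtain

$$
\alpha(h)\le8t\,\lambda_- .
$$

These two bounds say that $\alpha$ is calibrated.

*Removing the loops.* Replace each node and its loop by a triangle. Two sides have $\phi=I$ and weight $W$, and the third carries the weight and holonomy of the loop. Replace $q$ by $q/3$. The graphs are now simple and have at most six nodes.

Extend the test functions as constants on each triangle. The values of the quadratic forms are unchanged, so the same edges are indispensable. As $W\to\infty$, the forest contains all sides of weight $W$ with probability tending to one. By the contraction argument of Section 5.5, the inclusion probabilities converge to those used above. Hence (10) applies to them. ∎

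### 6.2 An obstruction for all rules at once

In Theorem 3, the bad graph may depend on the rule and may have very uneven weights. For irreducible groups, both features can be removed. This is the main case, since the Laplacian of a reducible group splits into blocks that can be treated separately.

**Theorem 4 (Lower bound).** Let $\Gamma$ act irreducibly on $\mathbb C^d$, but not freely. For every $N\ge2$, there are an unweighted simple $\Gamma$-connection graph with $n=N^2+1$ nodes, a value $q>0$, and an indispensable edge $e_1$ such that $p(e_1)\le90/N$ for every rule.

Consequently, at least $N/180$ forests are needed to support a $\frac12$-sparsifier with probability $\frac12$, even if each forest uses its own rule. The theorem applies, for example, to O(2), to U($d$) for $d\ge2$, and to SO($d$) and SU($d$) for $d\ge3$.

*Proof.* Choose $h\ne I$ and a unit vector $x$ with $hx=x$. The vectors fixed by all conjugates of $h$ form a proper invariant subspace, which must be zero. Hence some conjugate $h'$ of $h$ satisfies $h'x\ne x$.

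Glue $N$ complete graphs on $N+1$ nodes at a common node $o$. In the $j$-th one, mark an edge $e_j=u_jv_j$ not incident to $o$. Put $\phi_{e_1}=h'$, $\phi_{e_j}=h$ for $j\ge2$, and $\phi=I$ elsewhere. Let $q=\|x-h'x\|^2/(2n)$. At the constant function $x$, the quadratic form equals $3nq$. It equals $nq$ for any weighting without $e_1$, so $e_1$ is indispensable.

Fix a rule $\alpha$. Every cycle lies in a single clique. Its weight is $\alpha(h)=\alpha(h')$ if it passes once through the marked edge, and zero otherwise. Choose $\zeta\in\mathrm U(1)$ with $1-\operatorname{Re}\zeta=\alpha(h)$. The forest law is then that of the capped rule for the U(1)-connection with phase $\zeta$ on marked edges and $1$ elsewhere. By Theorem 1, it suffices to show that $\ell(e_1)\le45/N$ for this auxiliary connection.

Let $f:\mathcal V\to\mathbb C$ satisfy $f^*Lf=1$ for the auxiliary connection. Inside its clique, $u_j$ is joined to $o$ by one edge and by $N-2$ paths of length two, all unmarked and edge-disjoint. Hence

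$$
\tfrac N2\,|f(u_j)-f(o)|^2\le1,
$$

and the same holds for $v_j$. It follows that, for every $j$,

$$
\big|B_{e_j}f-(1-\zeta)f(o)\big|\le2\sqrt{2/N}.
$$

Since $\sum_j|B_{e_j}f|^2\le1$, some $j$ satisfies $|B_{e_j}f|\le N^{-1/2}$. The triangle inequality gives

$$
|B_{e_1}f|^2\le(1+4\sqrt2)^2/N\le45/N,
$$

and (9) concludes the proof. ∎

## 7 Discussion

For an irreducible group, Theorems 2 and 4 give a dichotomy. If the group acts freely, $O(\log n)$ capped forests suffice on every graph at fixed accuracy. Otherwise, some unweighted graphs require $\Omega(\sqrt n)$ forests under every rule. The reason is that CyclePopping summarizes a holonomy by one number, which is adequate exactly when the holonomy moves all unit vectors by comparable amounts.

For U(1), weak inconsistency makes the output of CyclePopping determinantal, but it need not be checked when the aim is sparsification or preconditioning.

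Two questions remain open. We do not know whether the weights $1/p(e)$ can be estimated in about the time needed to sample the batch. We also do not know whether a rule that uses more than the holonomy, such as information gathered from earlier forests, can handle SO(3).

## A Deferred proofs

### A.1 Proof of Lemma 1

If $\alpha$ is calibrated and $h\ne I$, then $I-\operatorname{Re}h\ne0$, so $\alpha(h)>0$. Thus $I-\operatorname{Re}h$ is positive definite, and $h$ fixes no unit vector.

Conversely, let $\Gamma$ act freely. If $\Gamma$ is finite, every rule that is positive away from $I$ is calibrated. If all real parts are scalar, then $I-\operatorname{Re}h=\alpha_0(h)I$. In both cases, the capped rule is calibrated. It remains to show that all real parts are scalar when $\Gamma$ is infinite.

In that case, the Lie algebra $\mathfrak g$ of $\Gamma$ is nonzero. Let $X\in\mathfrak g$ have norm one. The matrix $\exp(2\pi X)$ has a fixed vector, so it equals $I$. The eigenvalues of $X$ thus lie in $\{0,\pm\mathrm i\}$. Zero is excluded, since $\exp(\pi X)\neq I$ has no fixed vector. Hence $X^2=-\|X\|^2I$ for all $X\in\mathfrak g$.

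Fix $J\in\mathfrak g$ with $J^2=-I$. An element of $\Gamma$ that commutes with $J$ shares an eigenvector with $J$. On this vector it agrees with some $\exp(\theta J)$, and by freeness it equals $\exp(\theta J)$.

Now let $h\in\Gamma$, and put $J'=hJh^{-1}\in\mathfrak g$.

Suppose that $J'=-J$. Then $h^2$ commutes with $J$, so $h^2=\exp(\theta J)$. Conjugating by $h$ gives $\exp(\theta J)=\exp(-\theta J)$, whence $h^2=\pm I$. If $h^2=I$, freeness forces $h=\pm I$, which contradicts $J'=-J$. Thus $h^2=-I$ and $\operatorname{Re}h=0$.

Otherwise, let $Y=(J+J')/\|J+J'\|$. Then $Y=\exp(\pi Y/2)\in\Gamma$ and $YJ'=JY$. Hence $Yh$ commutes with $J$, and $h=-Y\exp(\theta J)$ for some $\theta$. Therefore

$$
h+h^*=-\sin\theta\,(YJ+JY)=-\sin\theta\,\big((Y+J)^2+2I\big),
$$

which is scalar. ∎

### A.2 Proof of Lemma 2

We use the monotonicity and convexity of $\operatorname{Tr}\exp$, the Golden–Thompson inequality $\operatorname{Tr}\mathrm e^{H+A}\le\operatorname{Tr}(\mathrm e^H\mathrm e^A)$, and two further results on Hermitian matrices.

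- **Lieb's inequality** [Tropp, 2015, Corollary 3.4.2]. For fixed $H$ and random $Y$, we have $\mathbb E\operatorname{Tr}\exp(H+Y)\le\operatorname{Tr}\exp(H+\log\mathbb E\,\mathrm e^Y)$.
- **Stahl's theorem** [Stahl, 2013]. For all $H$ and $A$, there is a finite, positive, compactly supported measure $\nu$ such that $\operatorname{Tr}\exp(H+\theta A)=\int\mathrm e^{\theta x}\,\mathrm d\nu(x)$ for all real $\theta$. The usual statement has $A$ semidefinite, and adding a multiple of $I$ gives this form.

**Step 1: half a sample.** Order $\mathcal F$ uniformly at random. Given the first $j$ elements, which form a set $\mathcal A$, the next one equals $e\notin\mathcal A$ with probability

$$
\frac{\Pr(e\in\mathcal F\mid\mathcal A\subseteq\mathcal F)}{n-j}\le\frac{\lambda_e}{n-j}.
$$

Conditionally on the first $j$ elements, the next matrix $Y$ therefore satisfies

$$
\log\mathbb E\,\mathrm e^Y\preceq\mathbb E\,\mathrm e^Y-I\preceq(\mathrm e-1)\,\mathbb EY\preceq\frac{\mathrm e-1}{n-j}\,M.
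$$

Let $X'$ and $X''$ be the sums over the first and last $\lceil n/2\rceil$ elements. Apply Lieb's inequality to the terms of $X'$, from last to first. Since $\sum_{0\le j<\lceil n/2\rceil}(n-j)^{-1}\le1$, we get

$$
\mathbb E\operatorname{Tr}\exp(H+X')\le\operatorname{Tr}\exp\big(H+(\mathrm e-1)M\big).
$$

The matrices $X'$ and $X''$ have the same law, and $X\preceq X'+X''$. By monotonicity and convexity, the same bound holds with $X/2$ in place of $X'$.

**Step 2: centering.** Put $\Phi(\theta)=\mathbb E\operatorname{Tr}\exp(H+\theta(X-\mathbb EX))$. Step 1, together with $X\succeq0$ and $0\preceq\mathbb EX\preceq M$, gives

$$
\Phi(\tfrac12)\le\operatorname{Tr}\exp\big(H+(\mathrm e-1)M\big),\qquad\Phi(-\tfrac12)\le\operatorname{Tr}\exp(H+M/2).
$$

By Stahl's theorem, $\Phi(\theta)=\int\mathrm e^{\theta x}\,\mathrm d\nu(x)$ for a positive measure $\nu$, and $\int x\,\mathrm d\nu=\Phi'(0)=0$. For $|\theta|\le\frac12$, comparing power series gives

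$$
\mathrm e^{\theta x}-1-\theta x\le4\theta^2\big(\mathrm e^{|x|/2}-1-|x|/2\big)\le4\theta^2\big(\mathrm e^{x/2}+\mathrm e^{-x/2}-2\big).
$$

For $c\ge0$, Golden–Thompson and $0\preceq M\preceq I$ give

$$
\operatorname{Tr}\mathrm e^{H+cM}\le\operatorname{Tr}\mathrm e^H+(\mathrm e^c-1)\operatorname{Tr}(\mathrm e^HM).
$$

Since $4(\mathrm e^{\mathrm e-1}+\mathrm e^{1/2}-2)<21$, we obtain, for $|\theta|\le\frac12$,

$$
\Phi(\theta)\le\operatorname{Tr}\mathrm e^H+21\theta^2\operatorname{Tr}(\mathrm e^HM)\le\operatorname{Tr}\exp(H+21\theta^2M). \tag{11}
$$

The last inequality follows from convexity.

**Step 3: the tail bound.** Let $U=\sum_i(X_i-\mathbb EX)$, $D=\operatorname{Tr}M/\kappa\ge1$, and $\psi(x)=\mathrm e^x+\mathrm e^{-x}-2$. Applying (11) to each copy in turn, for both signs of $\theta$, gives

$$
\mathbb E\operatorname{Tr}\psi(\theta U)\le2\operatorname{Tr}\big(\mathrm e^{21t\theta^2M}-I\big)\le2D\big(\mathrm e^{21t\theta^2\kappa}-1\big).
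$$

Choose $\theta=\varepsilon/(42\kappa+2\varepsilon)\le\frac12$ and put $y=\theta t\varepsilon$. Then $21t\theta^2\kappa\le y/2$ and $\psi(y)\ge(\mathrm e^{y/2}-1)^2$. By Markov's inequality,

$$
\Pr(\|U\|\ge t\varepsilon)\le\frac{2D}{\mathrm e^{y/2}-1}.
$$

The condition on $t$ says that $\mathrm e^{y/2}\ge3D/\delta$, so the right-hand side is at most $\delta$. ∎

### A.3 Proof of Proposition 1

Start with $N=n/3$ disjoint triangles, each with unit weights and holonomy $-1$. The Laplacian of each triangle has eigenvalues $1,1,4$, so $d_{\rm eff}=9N/5$.

For $d=1$, we have $\operatorname{Tr}\big(L^{-1}\widetilde\Delta^{(\ell)}(\mathcal F)\big)=|\mathcal F\cap\mathcal E|$. If a convex combination is a $\frac1{45}$-sparsifier, taking traces shows that some forest of the batch satisfies

$$
|\mathcal F_i\cap\mathcal E|\ge d_{\rm eff}-\frac n{45}=\frac{26N}{15}.
$$

Under the capped rule, a triangle contributes $0,1,2,3$ edges with probabilities proportional to $1,6,9,2$. The mean is $25/15$, and different triangles are independent. By Hoeffding's inequality, a given forest reaches the threshold with probability at most $\exp(-2N/2025)\le\exp(-n/4000)$.

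Finally, connect the triangles by edges of small weight. The forest law and $d_{\rm eff}$ are continuous in this weight, and edge counts are integers. For a small enough weight, the probability above therefore at most doubles. A union bound over the batch concludes the proof. ∎
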